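# A Hard Phase for In-Context Learning of Random Disjunctions under Low-Noise Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Li proved that the Bayes in-context predictor for literal disjunctions is expensive on worst-case contexts, and asked whether it stays hard on typical episodes of a natural input distribution. We study noiseless labels, the uniform prior and uniformly random $k$-sparse inputs in dimension $N$, for every $k$ between a large constant and $O(\log N)$. Write the context length as $m=c\,2^kN/k$. The constant predictor has risk $2^{-k}$, and $o(1)$ terms vanish as $k$ and $N$ grow.

- **The Bayes threshold.** The Bayes risk falls from $(1-o(1))2^{-k}$ to $o(2^{-k})$ at $c=\ln k-\ln\log_2k+o(1)$.
- **The lower bound.** Assume that 3-sparse LPN with $n^b$ equations and noise rate $n^{-a}$ is hard for some $b>1$ and $a>1/2$. Then every polynomial-time learner has risk at least $(1-o(1))2^{-k}$ until $c=\ln k-\ln\ln\ln k-O(1)$. Between the two thresholds it is also hard, on typical episodes, to approximate the posterior predictive or to find any consistent task.
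- **Tightness.** A weighted vote has risk $o(2^{-k})$ at $c=\ln k-\ln\ln\ln k$.

Under the same assumption, polynomial time therefore costs $(1+o(1))\,2^kN\ln\ln k/k$ additional examples for this family.

## 1 Introduction

Li [Li26] compares Bayesian inference in context with mere learning in context. For literal disjunctions, Li shows that the first is hard under satisfiability hypotheses, while a linear program does the second. The hard contexts encode arbitrary formulas and almost never occur in an episode. So an efficient learner might still be nearly Bayes-optimal on the data that it actually sees. Open Problem 1 of [Li26] asks whether hardness survives on typical episodes, for natural inputs, at locality $O(\log N)$.

We show that for literal disjunctions it does, under a sparse parity assumption, already for uniform inputs without label noise. We also locate the context lengths at which efficient learners fall behind.

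### 1.1 The model

The task $\sigma$ is uniform in $\{\pm1\}^N$. An input $x$ is uniform among the vectors in $\{-1,0,1\}^N$ with exactly $k$ nonzero entries. Its literal at $i\in\operatorname{supp}(x)$ is *true* if $x_i=\sigma_i$. The label $h_\sigma(x)$ is 1 if some literal is true, and 0 otherwise.

A learner $A$ receives a context $S$ of $m$ independent labeled examples and predicts the label of a fresh query. Its error probability is $R_m(A)$. The least possible value is the Bayes risk $R_m^*$, and the posterior predictive is $p_S(x)=\Pr[h_\sigma(x)=1\mid S]$.

A negative example reveals $\sigma$ on its whole support. We therefore measure the context length by
$$\lambda=\lambda(m)=k\exp\!\big(-mk/(2^kN)\big),$$
which is essentially the expected number of unrevealed coordinates in a query. It decreases as $m$ grows.

### 1.2 Results

Fix $\gamma\in(0,1)$ and $K>0$. All results hold for $k_0(\gamma)\le k\le K\log N$ and all sufficiently large $N$, where the bound on $N$ may depend on the algorithm. We write $\log$ for $\log_2$. SLPN denotes the assumption of the abstract (Hypothesis 2.3).

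**Theorem A (The Bayes threshold; Theorem 3.1).** *If $\lambda\ge(1+\gamma)\log k$, then $R_m^*\ge(1-\gamma)2^{-k}$. If $\lambda\le(1-\gamma)\log k$, then $R_m^*\le\gamma2^{-k}$.*

**Theorem B (The lower bound; Theorem 4.5).** *Assume SLPN. Every polynomial-time learner has risk at least $(1-\gamma)2^{-k}$ whenever $\lambda\ge1000\ln\ln k$.*

**Theorem C (Tightness; Theorem 3.2).** *A polynomial-time learner has risk at most $\gamma2^{-k}$ whenever $\lambda\le(2-\gamma)\ln\ln k$.*

| Range of $\lambda$ | Bayes predictor | Polynomial time |
|---|---|---|
| above $(1+\gamma)\log k$ | fails | fails |
| $1000\ln\ln k$ to $(1-\gamma)\log k$ | learns | fails, under SLPN |
| below $(2-\gamma)\ln\ln k$ | learns | learns |

We call the middle row the *hard phase*. In it, efficient learners do essentially no better than ignoring the context, and their risk exceeds the Bayes risk by an arbitrarily large factor. For constant $k$, the additive gap is a constant independent of $N$. Corollary 5.1 gives the consequences for the posterior predictive, for consistency, and for binarized perceptrons with a bias term.

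The constant $k_0$ in our proof is very large. The hard phase is also narrow: its endpoints differ by a factor $1+(1+o(1))\ln\ln k/\ln k$ in $m$. Theorems A and C show, with no assumption, that it cannot be wider.

### 1.3 Techniques

**Exact clauses from noisy parities.** Once the revealed coordinates are removed, each remaining positive example is a clause whose truth pattern is uniform among the nonzero patterns. An odd parity guarantees a nonzero pattern, but a noisy parity sometimes fails, and one wrong label could mislead the learner. We write the uniform distribution on nonzero patterns as an exact mixture of parity systems, each with *two* odd equations. A wrong label then needs two errors in one clause. At noise rate polynomially below $N^{-1/2}$, this happens nowhere with high probability.

**Weak hints are a few frozen bits.** The mixture also needs weak information about single coordinates and pairs, which sparse LPN does not supply. We reveal extra information so that the posterior given these hints becomes uniform on a large subcube.

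**Embedding the secret.** We propagate the frozen bits through the equations and merge coordinates tied by equations with two unknowns. Both processes stay small. What remains is a random system of equations with at least three unknowns each, and it can carry the LPN secret.

### 1.4 What is new

To our knowledge, the two thresholds for this family and the lower bound between them are new. The main technical steps are Lemmas 4.2 and 4.3. Several ingredients are borrowed.

- Certifying clauses by odd parities goes back at least to Feige [Fei02].
- Combining equations along a shared variable is standard; see [BH26].
- Lemma 4.3 uses the Hubbard–Stratonovich decomposition as in [BB19], a freezing step in the manner of [ES88], and Grothendieck's inequality as in [GV16].
- Theorem A uses the first moment method and the planting inequality of [AC08].
- Theorem C is a weighted form of the majority vote for planted satisfiability; see [FPV18].

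### 1.5 Organization

Section 2 collects basic facts and the hypothesis. Section 3 states the unconditional results, Section 4 the reduction, and Section 5 its consequences. Sections 6 and 7 discuss related work and open problems. Complete proofs are in the appendices.

## 2 Preliminaries

A quantity is $o(1)$ if it can be made arbitrarily small by taking first $k_0$ and then $N$ large. "With high probability" (w.h.p.) means with probability $1-o(1)$. Real numbers are computed to polynomially many bits, which changes all output distributions by $o(1)$ in total variation.

### 2.1 Revealed coordinates

Let $U$ be the set of coordinates that occur in no negative example. Put $u=|U|$ and $c=mk/(2^kN)=\ln(k/\lambda)$. The *distance* between two tasks is their Hamming distance times $k/N$.

**Lemma 2.1.**

*(a) If $\sigma,\sigma'$ have distance $s$, then $(1-e^{-s})2^{-k}\le\Pr_x[h_\sigma(x)=1,\,h_{\sigma'}(x)=0]\le\min\{s,1\}2^{-k}$.*

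*(b) Given the labels and the negative examples, $\sigma|_U$ is uniform. Given also $\sigma$, the positive examples are independent and uniform on $h_\sigma^{-1}(1)$.*

*(c) If $1\le\lambda\le k/2$, then w.h.p. $u=(1+o(1))\lambda N/k$ and there are $(1-o(1))m$ positive examples.*

### 2.2 Imported results

Write $\|J\|_{\infty\to1}$ for the maximum of $v^{\mathsf T}Jv'$ over sign vectors $v,v'$. Grothendieck's inequality and semidefinite duality give the following; see [AN06].

**Imported Theorem 2.2.** *For a symmetric matrix $J$ with zero diagonal, one can find in polynomial time a nonnegative diagonal matrix $D$ with $J+D\succeq0$ and $\operatorname{tr}D\le2\|J\|_{\infty\to1}$.*

### 2.3 The hypothesis

An instance of dimension $n$ consists of $\lceil n^b\rceil$ independent uniform triples $(i_1,i_2,i_3)\in[n]^3$, each with a sign.

- In a *planted* instance, a secret $w\in\{\pm1\}^n$ is uniform. Each sign is $w_{i_1}w_{i_2}w_{i_3}$, flipped independently with probability $n^{-a}$.
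- In a *null* instance, the signs are independent and uniform.

**Hypothesis 2.3 (SLPN).** There are constants $a>1/2$ and $b>1$ such that every probabilistic polynomial-time algorithm has advantage at most $1/3$ in distinguishing planted from null instances, for all large $n$.

This is sparse LPN with inverse-polynomial noise [Ale03, ABW10, DJ24], with indices drawn with replacement. For $a<1$, the polynomial-time algorithms surveyed and improved in [Ban26] need $b\ge3/2$ or $b>2-a$. The choice $a=0.51$, $b=1.01$ suffices here. Decreasing $b$ only weakens the hypothesis, so we assume $b<4a-1$.

## 3 The Bayes threshold and an efficient learner

**Theorem 3.1.**

*(a) If $\lambda\ge(1+\gamma)\log k$, then $R_m^*\ge(1-\gamma)2^{-k}$.*

*(b) If $\lambda\le(1-\gamma)\log k$, then with probability at least $1-\gamma/4$, every task consistent with the context has error at most $\gamma2^{-k}/2$. Hence $R_m^*\le\gamma2^{-k}$.*

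*Proof sketch.* The negative examples leave about $2^{\lambda N/k}$ candidates. A distant candidate survives the positive examples with probability about $k^{-N/k}$ (Appendix A). □

The *weighted vote* reads $\sigma$ outside $U$ from the negative examples. For $i\in U$, let
$$V_i(x)=x_i\,2^{\,1-|\operatorname{supp}(x)\cap U|}$$
if all literals of $x$ outside $U$ are false, and $V_i(x)=0$ otherwise. The learner sets $\hat\sigma_i$ to the sign of the sum of $V_i$ over the positive examples, and predicts with $h_{\hat\sigma}$.

**Theorem 3.2.** *If $\lambda\le(2-\gamma)\ln\ln k$, then the weighted vote, run on the shortest prefix of the context that satisfies this inequality, has risk at most $\gamma2^{-k}$.*

*Proof sketch.* Each vote has signal-to-noise ratio of order $ce^{-\lambda/2}$ (Appendix A). □

## 4 The hardness of typical contexts

### 4.1 The gadgets

Encode the truth values of $j$ literals by $z\in\{0,1\}^j$, with 1 for true. Let $\chi_C(z)=(-1)^{\sum_{t\in C}z_t}$, and put $Q=400$.

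**Definition 4.1.** An *$\varepsilon$-atom* is a function $\varphi(z)=\prod_C(1+e_C\chi_C(z))$, where $C$ ranges over a family of *cells* $C\subseteq[j]$ with the following properties.

1. Every *large* cell, meaning $|C|\ge Q$, has $e_C=\pm1$. At least two large cells have $e_C=-1$.
2. At most one cell is not large. It is either *small*, with $3\le|C|<Q$ and $e_C=-1$, or a *hint cell*, with $|C|\in\{1,2\}$ and $e_C=-\varepsilon$.
3. The cells are disjoint, except that one pair of large cells may share a single position.

The cells are linearly independent over $\mathbb F_2$, so an atom is a probability density with respect to the uniform measure.

**Lemma 4.2 (Clauses from atoms).** *For all large $j$ and $j^52^{-j}\le\varepsilon\le1$, there are weights $\omega_\varphi\ge0$ on $\varepsilon$-atoms with*
$$\mathbf 1[z\ne0]=\sum_\varphi\omega_\varphi\,\varphi(z).$$
*Atoms with a small cell have total weight at most $j^Q2^{-j}$. Atoms with a hint cell have total weight at most $j^22^{-j}/\varepsilon$. An atom can be drawn in proportion to its weight in time $2^{O(j)}$.*

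*Proof sketch.* A telescoping identity expresses $\mathbf 1[z\ne0]$ through products of two random hash tests. We discard the rare products with undersized cells and repair the difference by polynomial division (Appendix B.1). □

A *hint* of bias $\varepsilon$ is a value $\sigma_i$ or $\sigma_i\sigma_{i'}$, multiplied by an independent sign of mean $\varepsilon$.

**Lemma 4.3 (Freezing).** *Let $\sigma\in\{\pm1\}^u$ be uniform. Take at most $du$ hints of bias $\varepsilon\le1/2$ at fixed indices, where $d\ge1$ and $d\varepsilon^2\le1$. From $\sigma$ and the hints one can sample in polynomial time a set $F_0$ with*
$$\mathbb E|F_0|=O\big((d\varepsilon^2)^{1/4}u\big),$$
*such that, given the hints, $F_0$ and $\sigma|_{F_0}$, the other coordinates are independent and uniform.*

*Proof sketch.* The posterior is an Ising measure. A Gaussian observation turns it into a product measure with small fields, and random freezing removes the fields (Appendix B.2). □

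### 4.2 The lower bound

Let $m_0$ be the largest $m$ with $\lambda(m)\ge1000\ln\ln k$, and let $n=\lfloor N^{2/(1+b)}\rfloor$.

**Proposition 4.4 (Simulation).** *There is a polynomial-time simulator that reads any fixed constant fraction of an instance of dimension $n$ and aborts with probability $o(1)$. For every planted secret it implicitly defines a task $\sigma$, and it provides:*

1. *a context $S$ of length $m_0$ such that $(\sigma,S)$ is within total variation distance $o(1)$ of the task and context of an episode;*
2. *a set $H$ with $\lambda(m_0)/3\le k|H|/N\le2\lambda(m_0)$, and the values of $\sigma$ outside $H$;*
3. *answers to $N(\log N)^{O(1)}$ further requests. A request names an arity between 3 and $k$. The answer consists of that many fresh uniform indices in $H$, and the product of $\sigma$ over them, flipped independently with probability $\nu=o(1)$.*

*On a null instance, the bounds on $|H|$ still hold, and the signs in the answers are fresh and uniform.*

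**Theorem 4.5.** *Assume SLPN. Every polynomial-time learner $A$ has $R_m(A)\ge(1-\gamma)2^{-k}$ for all $m\le m_0$.*

*Proof sketch.* A better learner recognizes many negative queries. On such a query it knows every parity of the coordinates involved, so it can predict fresh equations (Appendix C). □

## 5 Consequences

**Corollary 5.1.** *Assume SLPN, and let $1000\ln\ln k\le\lambda\le(1-\gamma)\log k$.*

*(a) On a random episode, every polynomial-time algorithm misses $p_S(x)$ by more than $1/4$ with probability at least $(1-\gamma)2^{-k}$.*

*(b) No polynomial-time algorithm finds a task consistent with a random context with probability at least $\gamma$.*

*(c) Append $k-2$ coordinates equal to 1 to every input, and label it by a binarized perceptron $\mathbf 1[\langle\sigma,x\rangle\ge0]$ with $\sigma$ uniform in $\{\pm1\}^{N+k-2}$. At context length $m$, every polynomial-time learner exceeds the Bayes risk of this family by at least $4^{-k}$.*

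Part (a) answers Open Problem 1 of [Li26] for literal disjunctions, under SLPN. Part (b) makes Goldreich's function [Gol00], with public random negations, weakly one-way for the predicate OR at these output lengths.

The lower bounds cover polynomial-size transformers that are trained in polynomial time on this very task distribution and write chains of thought of polynomial length.

## 6 Related work

**Bayesian in-context learning.** The average-case bounds of [Li26] assume that the labels of the task family are pseudorandom. Disjunction labels are far from pseudorandom. The risk bound $O(N\log m/m)$ that [Li26] proves for linear programming is consistent with Theorem B, since $N/m>2^{-k}$ in the hard phase.

**Hard phases.** Statistical physics predicts hard phases in many Bayesian models, including the binary perceptron [ZK16]. Niles-Weed and Zadik [NZ21] prove sharp statistical transitions for noiseless channels. The closest setting to ours is group testing, where negative tests also reveal coordinates. There, [CGH+22] prove lower bounds for detection by low-degree polynomials. Theorem B applies to all polynomial-time predictors, under a hypothesis about a different problem.

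**Learning with imperfect labels.** Computational gaps in sample size are known for agnostic learning of halfspaces on sparse vectors [DLS13], and for statistical-query learning of biased halfspaces with label noise [DDK+23]. Our labels are exact.

## 7 Open problems

**Open Problem 1.** Is the computational threshold $\lambda=(2+o(1))\ln\ln k$?

**Open Problem 2.** Does a standard assumption imply a hard phase for binarized perceptrons on uniform inputs with no bias term? Their correlations with single coordinates are too strong for Lemma 4.3.

## A Proofs for Sections 2 and 3

**Proof of Lemma 2.1.**

⟨1⟩1. Parts (a) and (b) hold.

PROOF: On each support, each task labels exactly one of the $2^k$ sign patterns negative. An input that is negative for $\sigma$ is negative for $\sigma'$ exactly when its support avoids their differences. That has probability between $1-s$ and $e^{-s}$, which gives (a). The labels and negative examples are equally likely under all tasks with the revealed values outside $U$, which gives (b).

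⟨1⟩2. Part (c) holds.

PROOF: One example reveals a given coordinate with probability $k2^{-k}/N$. It reveals two given coordinates with probability at most $k^22^{-k}/N^2$. So $\Pr[i\in U]=(1+o(1))e^{-c}$ and $\Pr[i,i'\in U]\le(1+o(1))e^{-2c}$. Since $Ne^{-c}\ge N/k\to\infty$, Chebyshev's inequality controls $u$. Markov's inequality controls the number of negative examples. □

**Proof of Theorem 3.1.**

⟨1⟩1. We may assume that $\lambda=(1\pm\gamma+o(1))\log k$, that $c=(1-o(1))\ln k$, and that the conclusion of Lemma 2.1(c) holds.

PROOF: Further examples only shrink the set of consistent tasks and cannot increase the Bayes risk.

⟨1⟩2. Call a task a *candidate* if it has the revealed values outside $U$. For constant $s_0$, at most $\exp(O(\ln\ln k)N/k)$ candidates lie within distance $s_0$ of a given one.

PROOF: Their number is at most $(euk/(s_0N))^{s_0N/k}$, and $uk/N=O(\log k)$.

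⟨1⟩3. Part (b) holds.

PROOF: By Lemma 2.1, a candidate at distance $s$ from $\sigma$ is consistent with probability at most
$$\exp\!\big(-(1-o(1))(1-e^{-s})(\ln k)N/k\big).$$
Put $s_0=\ln(4/\gamma)$. For $s\ge s_0$, take a union bound over all $2^u=\exp((1-\gamma+o(1))(\ln k)N/k)$ candidates. For $\gamma/4\le s\le s_0$, use ⟨1⟩2. So w.h.p. every consistent task has distance below $\gamma/4$, and hence error at most $\gamma2^{-k}/2$. Every task has error at most $2\cdot2^{-k}$, so predicting with a consistent task has risk at most $\gamma2^{-k}$.

⟨1⟩4. In case (a), w.h.p. the number $Z$ of consistent tasks is at least $\exp(\gamma(\ln k)N/(2k))$.

PROOF: Condition on the labels and the negative examples, and let $m_+$ count the positive examples. Relative to $m_+$ independent uniform inputs, the positive examples have density $Z/(2^u(1-2^{-k})^{m_+})$. Under its own distribution, a density is below $e^{-N/k}$ with probability at most $e^{-N/k}$. The denominator is $\exp((\gamma-o(1))(\ln k)N/k)$.

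⟨1⟩5. Part (a) holds.

PROOF: Let $\sigma'$ be an independent posterior sample. By ⟨1⟩2 and ⟨1⟩4, its distance from $\sigma$ exceeds any fixed constant w.h.p. Lemma 2.1(a) then gives
$$\mathbb E(1-p_S(x))^2=\Pr[h_\sigma(x)=h_{\sigma'}(x)=0]=o(2^{-k}).$$
Therefore $R_m^*=\mathbb E\min\{p_S,1-p_S\}\ge\mathbb E\,p_S(1-p_S)=2^{-k}-o(2^{-k})$. □

**Proof of Theorem 3.2.** Condition on $\sigma$, the labels and the negative examples. Assume the conclusion of Lemma 2.1(c), since its failure adds only $o(2^{-k})$ to the risk. Fix $i\in U$. For a random support containing $i$, let $J$ count its other elements in $U$.

⟨1⟩1. The sum of $\sigma_iV_i$ over the positive examples has mean $\mu\ge(c/2)\,\mathbb E2^{-J}$ and variance at most $2\mu$.

PROOF: For a uniform input, $\mathbb EV_i=0$ by the symmetry of $x_i$. On a negative input containing $i$, $\sigma_iV_i=-2^{-J}$. Hence
$$\mathbb E[\sigma_iV_i\,h_\sigma]=2^{-k}\tfrac kN\,\mathbb E2^{-J},\qquad \mathbb EV_i^2=\tfrac kN\,\mathbb E\big[2^{-(k-1-J)}4^{-J}\big]=2\,\mathbb E[\sigma_iV_i\,h_\sigma].$$
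Condition on a positive label and sum over the examples.

⟨1⟩2. $\mu\ge(\ln k)^{\gamma/3}$.

PROOF: Drawing the support one index at a time gives $\mathbb E2^{-J}\ge(1-\frac{u}{2(N-k)})^{k-1}=e^{-(1+o(1))\lambda/2}$. Here $\lambda=(2-\gamma-o(1))\ln\ln k$ and $c=(1-o(1))\ln k$.

⟨1⟩3. Q.E.D.

PROOF: Bernstein's inequality gives $\Pr[\hat\sigma_i\ne\sigma_i]\le e^{-\mu/6}$. The expected distance between $\hat\sigma$ and $\sigma$ is therefore at most $2\lambda e^{-\mu/6}=o(1)$. Apply Lemma 2.1(a). □

## B Proofs of the gadgets

### B.1 Proof of Lemma 4.2

Associate with $f=\sum_C\hat f(C)\chi_C$ the polynomial $\sum_C\hat f(C)X^{|C|}$. Functions with the same polynomial have the same average over permutations of the positions. The polynomial of a product of functions on disjoint positions is the product of their polynomials.

Put $p=(1+X)/2$, the polynomial of $\mathbf 1[z_t=0]$. It suffices to represent $P=1-p^j$ by atoms and then average over permutations. Write $\|\cdot\|$ for the sum of the absolute values of the coefficients.

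A *test* is an indicator $\mathbf 1[\sum_tz_tg_t=y]$, with $g_t\in\mathbb F_2^r$ and $y\neq0$. Its cells are the sets $\{t:g_t=v\}$ for $v\ne0$. A *pair* is a product of two tests whose cells overlap in at most one position in total. A pair is the indicator of an affine subspace or of the empty set, so its polynomial has norm at most 1.

Choose $r$ so that $\beta=2^{-r}$ lies in $[j^{-2/3}/2,\,j^{-2/3}]$. Put $q=(1+p)/2$ and
$$M_\ell=1-2q^\ell+p^\ell,\qquad W_\ell=4M_j-M_\ell,$$
$$T_\ell=p^\ell-p^{\ell+1}+2\beta(M_{\ell+1}-M_\ell)+\beta^2M_\ell .$$

⟨1⟩1. Each of $M_\ell$ and $W_\ell$ for $\ell\le j$, and $T_\ell$ for $\ell<j$, is the polynomial of a nonnegative combination of pairs with total coefficient at most 32.

PROOF: Color the positions independently and uniformly with colors 1 and 2. Let $G_i$ be color class $i$, and let $G_i'=G_i\cap[\ell]$. Write $Z_G=\mathbf 1[z|_G=0]$ and $\bar Z_G=1-Z_G$. For a uniform subset $C\subseteq G$ we have $\mathbb E\chi_C=Z_G$. So $\bar Z_G$ is twice the mean of the test "$C$ has odd parity".

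⟨2⟩1. $M_\ell$ is the polynomial of $\mathbb E\,\bar Z_{G_1'}\bar Z_{G_2'}$. This holds because $\mathbb EZ_{G_i'}$ has polynomial $q^\ell$.

⟨2⟩2. For $W_\ell$, let $Y_i=\bar Z_{G_i}(1+Z_{G_i'})=2\bar Z_{G_i}-\bar Z_{G_i'}$. This is four times the mean of the test "$C$ is odd and $C'$ is even", for independent uniform $C\subseteq G_i$ and $C'\subseteq G_i'$. Moreover
$$Y_1Y_2+Y_1\bar Z_{G_2'}+\bar Z_{G_1'}Y_2=4\bar Z_{G_1}\bar Z_{G_2}-\bar Z_{G_1'}\bar Z_{G_2'},$$
and the mean of the right side has polynomial $W_\ell$.

⟨2⟩3. For $T_\ell$, fix $y\in\mathbb F_2^r\setminus\{0\}$. Test $i$ has target $y$, independent uniform vectors $g_t$ on $G_i'$, the vector $g_{\ell+1}=y$, and zero vectors elsewhere. Its mean is $Z_{G_i'}+\beta\bar Z_{G_i'}$ if $z_{\ell+1}=1$, and $\beta\bar Z_{G_i'}$ otherwise. So the mean of the pair has polynomial
$$(1-p)\big(p^\ell+2\beta(q^\ell-p^\ell)\big)+\beta^2M_\ell .$$
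This equals $T_\ell$, because $M_{\ell+1}-M_\ell=(1-p)(q^\ell-p^\ell)$.

⟨1⟩2. For $B\sim\mathrm{Bin}(j,1/2)$,
$$P=(1-4\beta-4\beta^2j)M_j+4\beta\,\mathbb EM_B+2\,\mathbb E\sum_{\ell=B}^{j-1}\big(T_\ell+\beta^2W_\ell\big),$$
and the first coefficient is at least $1/2$.

PROOF: The inner sum telescopes to $p^B-p^j+2\beta(M_j-M_B)+4\beta^2(j-B)M_j$. Now use $\mathbb Ep^B=q^j$, $\mathbb EB=j/2$ and $P=M_j+2(q^j-p^j)$.

⟨1⟩3. Call a pair *good* if all its cells have size at least $Q$. Let $G$ be the contribution of the good pairs to ⟨1⟩2. Then:

- $\|P-G\|\le e^{-\Omega(j^{1/3})}$;
- $G$ is the polynomial of a nonnegative combination of atoms with only large cells;
- $G$ has no monomial of degree $1,\dots,Q-1$.

PROOF: The total coefficient of all pairs is $O(j)$, and $\Pr[B<j/4]=e^{-\Omega(j)}$. When $B\ge j/4$, each of the first $\lceil j/4\rceil$ positions falls in any given cell independently with probability at least $\beta/2$. There are at most $2/\beta$ cells, so a Chernoff bound gives the first claim.

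A test depends only on the parities of its cells, and it rejects when they are all even. Splitting a good pair according to these parities gives positive multiples of atoms, with an odd cell in each test. Finally, a nonempty symmetric difference of its cells has size at least $Q$.

⟨1⟩4. There is $\theta\ge1/2$ such that $D=P-\theta G$ is divisible by $(1-X)^2$ and $\|D\|\le e^{-\Omega(j^{1/3})}$. For $1\le\ell<Q$, the coefficient of $X^\ell$ in $D$ is $-\binom j\ell2^{-j}$.

PROOF: Every pair vanishes at $z=0$, so $G(1)=P(1)=0$. Put $\theta=P'(1)/G'(1)$. Since $P'(1)=-j/2$ and $|P'(1)-G'(1)|\le j\|P-G\|$, we have $\theta=1+O(\|P-G\|)$. Also $\|G\|\le3$. The low coefficients follow from ⟨1⟩3.

⟨1⟩5. Let $L=\lfloor(j-Q)/4\rfloor$. Then $D$ is a signed combination, of total absolute coefficient $O(j^2\|D\|)$, of the terms
$$(1-X^s)(1-X^t)X^\ell,\qquad s,t\in\{L,L+1\},\quad s+t+\ell\le j.$$
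For each $1\le\ell<Q$ exactly one term occurs, and its coefficient is $-\binom j\ell2^{-j}$.

PROOF: Let $D_1$ be the power series $D/(1-X^L)^2$, truncated to degrees below $2L+Q$. Then $\|D_1\|\le6\|D\|$, and $D_1$ agrees with $D$ in degrees below $L$. The polynomial $D-(1-X^L)^2D_1$ has degree at most $j$ and is divisible by $X^{2L+Q}(1-X)^2$. The quotient $D_2$ has degree at most $j-2L-Q-2$ and norm $O(j^2\|D\|)$. Hence
$$D=(1-X^L)^2D_1+\big((1-X^{L+1})-(1-X^L)\big)^2X^QD_2 .$$

⟨1⟩6. Q.E.D.

PROOF: In the representation of $M_j$, each position lies in the first cell with probability $1/4$ and in the second with probability $1/4$. By Stirling's formula, $\theta G$ therefore contains atoms with polynomial $(1-X^s)(1-X^t)$ of total weight $\Omega(1/j)$, for all $s,t\in\{L,L+1\}$.

We add each term of ⟨1⟩5 by modifying some of this weight. Let $e$ be its coefficient.

- If $\ell=0$, change the weight by $e$.
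- If $\ell\ge3$, take weight $|e|$ and multiply it by $1+\operatorname{sign}(e)X^\ell$, using a new disjoint cell.
- If $\ell\in\{1,2\}$, take weight $|e|/\varepsilon$ and multiply it by $1-\varepsilon X^\ell$, using a hint cell.

This uses weight at most $O(j^2\|D\|)+j^22^{-j}/\varepsilon=O(j^{-3})$, so all weights stay nonnegative. The result represents $\theta G+D=P$, and ⟨1⟩5 gives the two weight bounds. Up to permutation there are $2^{O(j^{2/3}\log j)}$ atoms. They and their weights can be listed by enumerating cell sizes and parities. □

### B.2 Proof of Lemma 4.3

Put $\zeta=d\varepsilon^2$ and $\theta=\operatorname{artanh}\varepsilon\le2\varepsilon$.

⟨1⟩1. The posterior given the hints is proportional to $\exp(\langle h,\sigma\rangle+\frac12\sigma^{\mathsf T}J\sigma)$, where $J$ is symmetric with zero diagonal. Both $\mathbb E\|h\|_1$ and $\mathbb E\|J\|_{\infty\to1}$ are $O(u\sqrt\zeta)$.

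PROOF: A hint with value $o$ contributes the factor $e^{\theta o\sigma_i}$ or $e^{\theta o\sigma_i\sigma_{i'}}$. Factors with $i=i'$ are constant and can be dropped. Given $\sigma$, each $v^{\mathsf T}Jv'$ is a sum of at most $du$ independent terms, bounded by $2\theta$ and of mean at most $2\theta\varepsilon$. The expected maximum over the $4^u$ choices of $v,v'$ is thus $O(\theta\varepsilon du+\theta u\sqrt d)=O(u\sqrt\zeta)$. The same argument applies to $\|h\|_1=\max_v\langle h,v\rangle$.

⟨1⟩2. Take $D$ from Imported Theorem 2.2 and factor $J+D=V^{\mathsf T}V$. Draw a standard Gaussian vector $g$, and put $y=V\sigma+g$ and $f=h+V^{\mathsf T}y$. Given the hints and $y$, the law of $\sigma$ is proportional to $e^{\langle f,\sigma\rangle}$. Moreover $\mathbb E\|f\|_1=O(u\zeta^{1/4})$.

PROOF: The likelihood of $y$ is proportional to $\exp(\langle y,V\sigma\rangle-\frac12\sigma^{\mathsf T}(J+D)\sigma)$. The term $\sigma^{\mathsf T}D\sigma$ is constant, so the quadratic terms cancel. Next, $f=h+(J+D)\sigma+V^{\mathsf T}g$. The middle term has $\ell_1$ norm at most $3\|J\|_{\infty\to1}$. The last has expected $\ell_1$ norm at most $\sum_i\sqrt{D_{ii}}\le\sqrt{u\operatorname{tr}D}$. Apply ⟨1⟩1 and Jensen's inequality.

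⟨1⟩3. Q.E.D.

PROOF: Put each $i$ with $\sigma_if_i>0$ into $F_0$ independently, with probability $1-e^{-2|f_i|}$. Then $\mathbb E|F_0|\le2\,\mathbb E\|f\|_1$. For $i\notin F_0$, both values of $\sigma_i$ now have weight $e^{-|f_i|}$. So these coordinates are independent and uniform, for every $y$. □

## C Proofs of the lower bounds

### C.1 Proof of Proposition 4.4

Let $\lambda=\lambda(m_0)$. Then $c\le e^{\lambda/1000}$, and $e^{O(\lambda)}\le(\log N)^{O(1)}$. Put
$$\varepsilon=2^{-\lambda/20},\quad\alpha=e^{\lambda/900},\quad\delta=e^{-\lambda/150},\quad\nu=\tfrac12\big(1-(1-2n^{-a})^k\big)\le kn^{-a}.$$
Steps ⟨1⟩1 to ⟨1⟩6 analyze an experiment that knows $\sigma$. The remaining steps carry it out without that knowledge.

⟨1⟩1. It suffices to generate $\lceil(1+N^{-1/2})m_0\rceil$ *formal* examples, each with $k$ independent uniform indices and an independent uniform truth pattern.

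PROOF: Discard the examples with a repeated index. The others are independent genuine examples. The expected discarded fraction is at most $k^2/N$, so w.h.p. at least $m_0$ remain.

Define $U$ from all negative formal examples. The proof of Lemma 2.1(c) still gives $u=(1+o(1))\lambda N/k$ w.h.p., because its probabilities and the number of examples change by factors $1+O(N^{-1/2})$.

The *slots* of a positive example are its positions with index in $U$, and its *width* $j$ is their number. The example is *open* if its other literals are all false. The truth pattern on the slots is uniform among the nonzero patterns for an open example, and uniform otherwise.

First draw the *skeleton*, which is independent of $\sigma|_U$. It consists of:

- the labels, the negative examples, and $\sigma$ outside $U$;
- the positions of the slots, and the literals at all other positions;
- for each open example of width $j\ge\lambda/10$, an $\varepsilon$-atom drawn by Lemma 4.2.

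Next give the slots independent uniform indices in $U$, and make these *observations*:

- For an open example with $j<\lambda/10$, observe $\sigma$ at every slot. Call these values *pins*.
- For a hint cell, observe the product of $\sigma$ over its slots as a hint of bias $\varepsilon$.
- For any other cell, observe that product flipped with probability $\nu$. Call this an *equation*.

⟨1⟩2. From the skeleton, the indices and the observations, one can generate a context that satisfies item 1.

PROOF: Examples that are not open get uniform signs. Pinned examples are generated directly. For an example with an atom, let $o_C$ be the observation of cell $C$. Choose the signs $x_t$ of the slots uniformly subject to
$$o_C\prod_{t\in C}(-x_t)=\operatorname{sign}(e_C)\qquad\text{for every cell }C.$$
If $\nu$ were 0, the truth pattern would have the density of the atom, independently of $\sigma$ and the indices. After averaging over the atom, its law $\pi_0$ would be uniform on the nonzero patterns.

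Let $\pi$ be the actual averaged law. There are at most $j$ equations, so $\sum_z|\pi(z)-\pi_0(z)|\le2j\nu$. Two odd large cells must both be flipped for $z=0$ to occur, so $\pi(0)\le\nu^2$. Hence
$$\sum_z\big(\sqrt{\pi(z)}-\sqrt{\pi_0(z)}\big)^2\le\nu^2+2^j(2j\nu)^2\le5j^22^j\nu^2 .$$
Given $U$, the expected number of open examples of width $j$ is at most
$$cu\,2^j\Pr[\mathrm{Bin}(k,u/N)=j].\tag{1}$$
So these squared Hellinger distances have expected sum at most $Ne^{O(\lambda)}\nu^2$. This is $o(1)$, since $n^{2a}=\Theta(N^{4a/(1+b)})$ and $b<4a-1$. The patterns are conditionally independent, so the total variation distance is $o(1)$.

⟨1⟩3. W.h.p. there are at most $e^{-\lambda/3}u$ pins, $\alpha u/\varepsilon$ hints, $\alpha u$ small equations and $e^{2\lambda}u$ large equations.

PROOF: For atoms of a given type, (1) holds with the additional factor of their total weight. Take $j\sim\mathrm{Bin}(k,u/N)$. By Lemma 4.2, the four expected counts divided by $u$ are at most
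$$c\lambda4^{\lambda/10}\,\mathbb E2^{-j},\qquad c\,\mathbb Ej^2/\varepsilon,\qquad c\,\mathbb Ej^Q,\qquad c\,\mathbb E[j2^j].$$
Here $\mathbb E2^{-j}\le e^{-(1-o(1))\lambda/2}$, $\mathbb Ej^Q\le(2\lambda)^Q$ and $\mathbb E[j2^j]\le e^{(1+o(1))\lambda}$. Apply Markov's inequality.

Apply Lemma 4.3 with $d=\alpha/\varepsilon$, so that $d\varepsilon^2\le e^{-\lambda/30}$. Add the pinned indices to $F_0$. W.h.p. $|F_0|\le t:=\lceil\delta u\rceil$. The indices in the equations are independent of $F_0$.

Start from $F=F_0$. While some equation has exactly one slot with index outside $F$, add that index to $F$. At the end, put $H=U\setminus F$ and call the slots with index in $H$ *hidden*. An equation is *short* if it has at most two hidden slots, and *long* otherwise.

⟨1⟩4. W.h.p. $|F|\le2t$ and there are at most $u/200$ short equations.

PROOF: Ignore the slots shared by two equations. The remaining *private* slots have independent indices. A small equation has at least 3 of them, and a large one at least $Q-1$. Put $\xi=2t/u\le3\delta$. We use that a sum of independent indicators with mean at most $\mu$ reaches $r$ with probability at most $(e\mu/r)^r$.

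If the process makes $t$ steps, then for some set $Y$ of size $t$, at least $t$ equations have all private indices in $F_0\cup Y$. For fixed $Y$, their expected number is at most $u(\alpha\xi^3+e^{2\lambda}\xi^{Q-1})\le2\alpha\xi^3u$. The union bound over $Y$ is
$$(2e/\xi)^t(4e\alpha\xi^2)^t=(8e^2\alpha\xi)^t=o(1).$$

Otherwise $F\subseteq F_0\cup Y$ for some $Y$ of size $t$. For fixed $Y$, the expected number of equations with at most two private indices outside $F_0\cup Y$ is at most $uQ^2(\alpha\xi+e^{2\lambda}\xi^{Q-3})=o(u)$. This number reaches $u/200$ with probability at most $e^{-u/200}$, and there are $e^{o(u)}$ choices of $Y$.

Let the *record* consist of:

- the skeleton, and the pins and hints with their indices;
- $F_0$, $F$ and $\sigma|_F$;
- the equation slots that are not hidden, with their indices;
- all short equations, with their indices, observed values and noiseless values.

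Join two coordinates of $H$ if they are the hidden indices of a short equation. The record fixes $\sigma$ on each connected component up to a common sign.

⟨1⟩5. Given the record, the signs of the components are independent and uniform. The unrecorded hidden slots of the equations have independent uniform indices in $H$, and the noise in the long equations is fresh.

PROOF: By Lemma 4.3, $\sigma$ is uniform outside $F_0$ given the hints, the pins, $F_0$ and $\sigma|_{F_0}$. The process that builds $F$ reads only $F_0$ and indices. Its run is unchanged if the index of a hidden slot is replaced by any other element of $H$. So, before the short equations are recorded, the hidden indices are independent, uniform on $H$ and independent of $\sigma|_H$. Recording the short equations exposes some of these indices and fixes the stated products, and nothing else.

⟨1⟩6. W.h.p. every component has at most $3\lceil\log N\rceil$ elements.

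PROOF: Merge two short equations if they share a hidden slot. This gives at most $|H|/100$ disjoint groups of at most three slots, with independent uniform indices in $H$. A union bound over spanning trees shows that some $r$ groups are connected with probability at most
$$\binom{\lfloor|H|/100\rfloor}{r}\,r^{r-2}\,(9/|H|)^{r-1}\le|H|\,4^{-r}.$$
Take $r=\lceil\log N\rceil$.

⟨1⟩7. Given such a record and a planted instance, one can define $\sigma|_H$ with the law of ⟨1⟩5 and serve the following requests. A request names $i\in H$ and an arity $r\in[3,k]$. It returns $r-1$ fresh uniform indices in $H$, and the product of $\sigma$ over these and $i$, flipped with probability $\nu$.

PROOF: Since $|H|/n=N^{\Omega(1)}$, greedy packing puts the components into $n$ bins whose sizes differ by a factor at most 2. Let $\psi(i)$ be the bin of $i$. Draw $\sigma'\in\{\pm1\}^H$ with the law of ⟨1⟩5, and define $\sigma_i=\sigma_i'w_{\psi(i)}$. This has the same law, for every secret $w$.

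For $r=3$, take the next unused triple whose first index is $\psi(i)$. Accept it with probability equal to the product of the sizes of its other two bins, divided by the square of the largest bin size. This probability is at least $1/4$. On acceptance, choose a uniform element of each of the two bins. These elements are independent and uniform in $H$. Multiply the sign of the triple by the three values of $\sigma'$.

To raise the arity by one, request an equation of arity 3 at the last index and multiply the two equations. That index cancels. The final noise has mean $(1-2n^{-a})^{r-2}$, and an extra random flip lowers it to $1-2\nu$.

⟨1⟩8. Q.E.D.

PROOF: The simulator runs the experiment with a private task and keeps only the record. It aborts if any bound above fails. It then generates the long equations by ⟨1⟩7, multiplying in the known values on $F$.

Each equation has at most one shared slot. If that slot is hidden, its index is named in the request. The index is either in the record or is drawn uniformly once for both equations. In all other cases the named index is drawn uniformly from $H$. Slots that belong to no observation get uniform indices in $U$.

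By ⟨1⟩5 this reproduces the experiment, so ⟨1⟩2 gives item 1 and ⟨1⟩4 gives item 2. Further requests give item 3.

It remains to check the supply. There are $N(\log N)^{O(1)}$ requests of arity 3. Each named index comes from a uniform draw in $U$ or $H$ that is named at most twice. By Chernoff bounds, w.h.p. every bin uses at most $(N/n)(\log N)^{O(1)}$ triples and has $\Omega(n^{b-1})$ available. This suffices because $n^b=N^{1+\Omega(1)}$. The simulator aborts if a bin runs out.

On a null instance the record has the same law, and every answer contains an unused uniform sign as a factor. □

### C.2 Proof of Theorem 4.5

Suppose that for infinitely many $N$ there are $k$ and $m\le m_0$ with $R_m(A)<(1-\gamma)2^{-k}$. Put $\lambda=\lambda(m_0)$. Run the simulator and give $A$ the first $m$ examples.

Let $f(x)$ be the probability that $A$ predicts 0 on $x$. Set $f=0$ on formal queries with a repeated index. We analyze the requests as if the supply were unlimited, and we count every abort as a rejection.

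⟨1⟩1. On a planted instance, with probability at least $\gamma/2-o(1)$, a formal query with truth pattern $z$ satisfies
$$\mathbb E\big[f\,\mathbf 1[z=0]\big]\ge(\gamma/2-o(1))2^{-k}\qquad\text{and}\qquad\mathbb Ef\le2\cdot2^{-k}.$$

PROOF: By Markov's inequality and item 1, with that probability the conditional error of $A$ is at most $(1-\gamma/2)2^{-k}$. On genuine queries this error is $\mathbb E[fh_\sigma]+2^{-k}-\mathbb E[f(1-h_\sigma)]$, which gives both bounds. Passing to formal queries multiplies the expectations by $1-o(1)$.

Define a *score* $Y$ as follows.

1. Draw the set $J$ of positions of a formal query that have index in $H$, and draw the literals outside $J$. If one of these is true, set $Y=0$.
2. Otherwise draw a uniform subset $C\subseteq J$. If $|C|<3$, set $Y=0$.
3. Otherwise obtain the indices on $C$, and a sign $o$, from one request. Draw the remaining indices in $H$ and all signs $x_t$ on $J$ uniformly.
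4. If the indices are distinct and $A$ predicts 0, set $Y=o\prod_{t\in C}(-x_t)$. Otherwise set $Y=0$.

⟨1⟩2. In the event of ⟨1⟩1, $\mathbb EY\ge\gamma2^{-k}/3$. On a null instance, $\mathbb EY=0$. In both cases, a score makes a request with probability at most $2^{-k}e^{2\lambda}$.

PROOF: In the planted case, $o\prod_{t\in C}(-x_t)$ has conditional mean $(1-2\nu)\chi_C(z)$. The average of $\chi_C(z)$ over all $C\subseteq J$ is $\mathbf 1[z|_J=0]$. So $\mathbb EY/(1-2\nu)$ differs from $\mathbb E[f\,\mathbf 1[z=0]]$ only through the sets with $|C|<3$. With $j_1=\lceil\sqrt\lambda\rceil$, these contribute at most
$$\Pr[\mathrm{Bin}(j_1,1/2)<3]\;\mathbb Ef+2^{j_1-k}\Pr[|J|<j_1]=o(2^{-k}),$$
since $\Pr[|J|<j_1]\le2^{j_1}\mathbb E2^{-|J|}\le2^{j_1}e^{-\lambda/6}$. In the null case, $o$ is a fresh uniform sign. Finally, all literals outside $J$ are false with probability $2^{-k}\mathbb E2^{|J|}\le2^{-k}e^{2\lambda}$.

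⟨1⟩3. A *trial* runs the simulator, draws $2^kN$ independent scores, and accepts if their sum is at least $\gamma N/6$. It accepts with probability at least $\gamma/4$ for every planted secret, and with probability $N^{-\omega(1)}$ on a null instance.

PROOF: W.h.p. the trial makes at most $2Ne^{2\lambda}$ requests. Given the simulation, the sum has variance at most $Ne^{2\lambda}\le N(\log N)^{O(1)}$. Apply Bernstein's inequality with ⟨1⟩1 and ⟨1⟩2.

⟨1⟩4. Q.E.D.

PROOF: Split an instance of dimension $n$ into $\lceil8/\gamma\rceil$ parts. On each part, run a trial for every $N$ with $\lfloor N^{2/(1+b)}\rfloor=n$, every admissible $k$ and every $m\le m_0$. Accept if any trial accepts.

This takes polynomial time. The null bound of ⟨1⟩3 holds for all these parameters, so null instances are accepted with probability tending to 0. For infinitely many $n$, planted instances are accepted with probability at least $1-(1-\gamma/4)^{8/\gamma}\ge1-e^{-2}$. This contradicts SLPN. □

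### C.3 Proof of Corollary 5.1

Apply Theorems 3.1 and 4.5 with $\gamma'=\gamma/10$.

⟨1⟩1. Part (a) holds.

PROOF: Threshold the approximation at $1/2$. The resulting learner errs only if the approximation misses by more than $1/4$, or if $|p_S(x)-h_\sigma(x)|\ge1/4$. The second event has probability at most
$$4\,\mathbb E|p_S-h_\sigma|=8\,\mathbb E\,p_S(1-p_S)\le8R_m^*\le8\gamma'2^{-k}.$$
So the first has probability at least $(1-9\gamma')2^{-k}$.

⟨1⟩2. Part (b) holds.

PROOF: Predict with the task found if it is consistent, and predict 1 otherwise. If the search succeeds with probability at least $\gamma$, Theorem 3.1(b) bounds the risk by $(1-\gamma+\gamma')2^{-k}$. This contradicts Theorem 4.5.

⟨1⟩3. Part (c) holds.

PROOF: Let $E$ be the event that all $k-2$ added weights are $+1$. With $t$ true literals, the first $N$ coordinates contribute $2t-k$ to the inner product. So on $E$ the label is that of the disjunction. Outside $E$, the label is 0 whenever $t\le1$, which has probability $(k+1)2^{-k}$. Comparing the number of negative labels with $2m2^{-k}$ therefore decides $E$ with error $e^{-\Omega(N/k)}$.

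Given a polynomial-time learner $A$, let $A'$ use the Bayes predictor for disjunctions when this test reports $E$, and run $A$ otherwise. Conditioned on $E$, the learner $A$ is a polynomial-time learner for disjunctions. Hence
$$R_m(A)-R_m(A')\ge2^{-(k-2)}(1-2\gamma')2^{-k}-e^{-\Omega(N/k)}\ge4^{-k},$$
and $R_m(A')$ is at least the Bayes risk. □
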